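# Unconditional Computational Phase Transitions in Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study group testing with $k=n^{\theta+o(1)}$ infected individuals among $n$, and $(c+o(1))k\ln(n/k)$ tests drawn from the constant-column or the Bernoulli design. Recovery is possible for $c>1/\ln 2$, but efficient decoders are known only for $c>1/\ln^2 2$. We prove that the second constant is the exact threshold in two standard models of computation, for every $\theta\in(0,1)$ and with no hardness assumption.

Below $1/\ln^2 2$, any decoder that makes $p$ passes over the individuals with $s$ bits of memory needs $ps\ge k(n/k)^{1-c\ln^2 2-o(1)}$, even for weak recovery. One pass attains this exponent for every $c>1/\ln 2$ in that range. Below the same threshold, Boolean circuits of depth $d$ need size $\exp(n^{\Omega(1/d)})$. We also determine the communication exponent when the population is split among $r$ parties. It jumps at an explicit constant $c_r$, and these constants increase from $c_1=1/\ln 2$ to $1/\ln^2 2$.

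All the lower bounds come from one theorem that turns a free-energy barrier into a complexity lower bound. The theorem also gives sharp streaming thresholds for noisy group testing and sparse linear regression.

## 1 Introduction

In group testing, a set $S$ of $k$ infected individuals is hidden in a population of size $n$. A test applied to a group reports whether the group meets $S$ [Dor43, AJS19]. We consider the non-adaptive problem with $k=n^{\theta+o(1)}$ and $m=(c+o(1))k\ln(n/k)$ tests, under the two standard random designs: the *constant-column design* and the *Bernoulli design*.

Two constants govern both designs:
$$c_{\rm inf}=\frac1{\ln 2}\approx1.443,\qquad c_{\rm alg}=\frac1{\ln^2 2}\approx 2.081 .$$
Above $c_{\rm inf}$, exhaustive search finds almost all of $S$. Below it, no estimator correlates with $S$ [TAS20, NZ21, CGHWZ22]. Above $c_{\rm alg}$, each individual can be classified from its own tests, by COMP or by Separate Decoding [CCJS11, SC18]. No efficient decoder is known in between.

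Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [CGHWZ22] asked whether this gap is inherent. They showed that low-degree polynomials fail at a related detection problem. Their threshold exceeds $c_{\rm inf}$ only for $\theta$ below about $0.38$ (constant-column) or $0.079$ (Bernoulli), and it approaches $c_{\rm alg}$ only as $\theta\to0$. Moreover, the passage from polynomials to general algorithms is conjectural, and general forms of that conjecture have been refuted [BHJK25, Mao26].

This paper proves lower bounds for recovery that depend only on the resources a decoder uses. They are expressed in terms of
$$N:=k\,(n/k)^{1-c\ln^2 2}. \tag{1.1}$$
Up to a factor $n^{o(1)}$, this is the number of healthy individuals who look infected when examined one at a time. It exceeds $k$ by a polynomial factor exactly when $c<c_{\rm alg}$.

*The first main result* (Theorem 3.1) concerns $r$ parties who each hold a $1/r$ share of the population and have unlimited computing power. Above an explicit constant $c_r$, each party can decode its share alone. Below $c_r$, any number of rounds of interaction is useless until the parties exchange $Nn^{-o(1)}$ bits, which is essentially the cost of publishing every suspect. We have $c_1=c_{\rm inf}$ and $c_r\uparrow c_{\rm alg}$. Thus the statistical threshold and the conjectured computational threshold are the two ends of one sequence of provable thresholds.

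*The second main result* (Theorems 3.2 and 3.3) is that $c_{\rm alg}$ is the exact threshold for decoders with small memory and for bounded-depth circuits.

| Regime | Passes × memory | Circuit size at depth $d$ |
|---|---|---|
| $c>c_{\rm alg}$ | one pass, no memory | polynomial, for a constant $d$ |
| $c_{\rm inf}<c<c_{\rm alg}$ | $Nn^{\pm o(1)}$ | at least $\exp(n^{\Omega(1/d)})$ |
| $c<c_{\rm inf}$ | impossible | impossible |

*The third main result* (Theorem 4.2) is the general principle behind these bounds. Its hypothesis only concerns the information that subsets of $S$ carry about the observations. As a further application, $2(k+\sigma^2)\ln(n/k)$ samples is the exact threshold for small-memory decoders in sparse linear regression (Theorem 3.4).

These theorems do not exclude polynomial-time algorithms with unrestricted memory and depth. That question remains open.

### 1.1 Relation to Prior Work

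**Free-energy barriers.** Barriers in the overlap with a planted set are a standard way to prove slow mixing of local Markov chains [GZ22, BEH+22]. In Bernoulli group testing, Lovig and Zadik [LZ24] proved such a result for small $\theta$, answering a question of [IZ21]. A general protocol has no current guess whose overlap could be followed. We attach a set to it that plays this role. Our second moment estimate is close in spirit to the conditional and low-overlap calculations of [CGHWZ22]. Our exhaustive decoder is an information-density decoder in the style of [SC16].

**Communication and memory.** Lower bounds for statistical problems usually distribute or stream the samples [SD15, BGM+16, GHPS26]. Here the individuals are distributed, and the shares are coupled through the common test results. Streaming lower bounds for set cover and maximum coverage, such as [Ass17], use specially constructed instances.

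We use the density-restoring partition of Göös, Pitassi and Watson [GPW17]. Göös, Gur, Jain and Li [GGJL25], and later Wu and Yang [WY26], combine it with a first-passage argument and list recovery of codes, for search problems with independent random inputs. We borrow that scheme. The new steps are its transfer to a planted distribution and a list bound strong enough to give exact constants and exponents.

**Circuits.** The idea of locating a gate that depends on an intermediate number of planted elements is due to Rossman [Ros08]. Chukhin [Chu26] recently combined a related argument with the Fourier tail bound of Tal [Tal17], which we also use. Gamarnik, Mossel and Zadik [GMZ23] derive circuit lower bounds from sharp thresholds. Our circuit bound holds a constant factor above the statistical threshold and meets the best known algorithm.

### Notation

The constants $\theta$ and $c$ are fixed as $n\to\infty$. We write
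$$\Lambda=\ln(n/k),\qquad h=k\Lambda .$$
Since $\Lambda=\Theta(\ln n)$, every factor $e^{O(k)}$ is $e^{o(h)}$. The binary entropy in nats is $H$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $\tilde O$ hides powers of $\ln n$.

## 2 Getting Started

### 2.1 Group Testing Setup and Objectives

The set $S\subseteq[n]$ is uniform among sets of size $k$. Individual $i$ has a *column* $X_i\in\{0,1\}^m$ that records its tests. The columns are i.i.d. and independent of $S$. The result vector $y$ is the coordinatewise OR of $(X_i)_{i\in S}$.

**Constant-column design.** Each column is uniform among vectors of weight $\Delta=(c\ln2+o(1))\Lambda$.

**Bernoulli design.** The entries are independent and equal to one with probability $q$, where $(1-q)^k=1/2$.

**Recovery.** A decoder outputs $\hat S\subseteq[n]$. It achieves *approximate recovery* if $|\hat S\triangle S|=o(k)$ w.h.p. It achieves *weak recovery* if $|\hat S\cap S|/\sqrt{k|\hat S|}=\Omega(1)$ w.h.p.

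**Failure with lists.** A decoder *fails with lists of size $B$* if, for every fixed $\varepsilon>0$,
$$\Pr\big(|\hat S|\le B\ \text{ and }\ |\hat S\cap S|\ge\varepsilon k\big)=o(1).$$
When $B/k\to\infty$, this rules out weak recovery. Indeed, a correlation of at least $\varepsilon$ forces $|\hat S|\le k/\varepsilon^2$ and $|\hat S\cap S|\ge\varepsilon^2k$.

### 2.2 Models of Computation

In every model, the vector $y$ and a random string are available for free.

**Protocols.** Fix a partition of $[n]$ into shares $V_1,\dots,V_r$ of size $(1+o(1))n/r$. Party $j$ sees the columns $X_{V_j}$. The parties write bits on a common board. The board and the free information determine who writes next and, at the end, the output. Each bit is an arbitrary function of what its writer sees. The *cost* is the maximum number of bits written.

For example, one round of message passing in which each test sums $\tilde O(1)$-bit messages from its members costs $\tilde O(k)$ bits.

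**Streaming decoders.** The decoder reads $X_1,\dots,X_n$ in order, $p$ times, and keeps $s$ bits between consecutive columns. Each update is an arbitrary function of the time, the state, the current column and the free information. An update may append names to a write-only output.

**Circuits.** Gates are AND and OR with unbounded fan-in, and wires may be negated. There are $n$ output gates, which indicate $\hat S$. The *size* counts all gates. In the lower bound, an input gate may be any Boolean function of one column and the free information. The upper bound uses only the bits of $X$ and $y$.

## 3 Main Results

Theorems 3.1–3.3 hold for both designs and every $\theta\in(0,1)$. Throughout, $\delta>0$ is an arbitrary constant and $N$ is given by (1.1).

### 3.1 Communication and Memory

Define
$$\phi(\alpha)=\ln2-2^{-\alpha}H(2^{\alpha-1}),\qquad c_r=\frac1{r\,\phi(1/r)}.$$
With $z=2^{\alpha-1}$ we have $\phi'(\alpha)=\frac{\ln 2}{2z}\ln\frac1{1-z}$, which is strictly increasing. So $\phi$ is strictly convex, with $\phi(0)=0$, $\phi'(0)=\ln^22$ and $\phi(1)=\ln2$. Consequently
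$$c_{\rm inf}=c_1<c_2\approx1.883<c_3\approx1.959<\cdots,\qquad c_r\to c_{\rm alg}.$$

**Theorem 3.1.** *Fix the number of parties $r\ge1$.*

- *(a) (Easy) If $c>c_r$, a protocol of cost $O(k\ln n)$ achieves approximate recovery. Each party decodes its share without reading the board.*
- *(b) (Hard) If $c<c_r$, every protocol of cost at most $Nn^{-\delta}$ fails with lists of size $Nn^{-\delta}$. In particular, it does not achieve weak recovery.*
- *(c) (Tight) If $c_{\rm inf}<c<c_r$, a protocol of cost $Nn^{o(1)}$ achieves approximate recovery.*

A single party can simply write down its estimate. So the case $r=1$ contains the all-or-nothing theorems for both designs [NZ21, CGHWZ22].

**Theorem 3.2.**

- *(a) (Easy) If $c>c_{\rm alg}$, one pass with no memory achieves approximate recovery.*
- *(b) (Hard) If $c<c_{\rm alg}$, every streaming decoder with $ps\le Nn^{-\delta}$ fails with lists of size $Nn^{-\delta}$.*
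- *(c) (Tight) If $c_{\rm inf}<c<c_{\rm alg}$, one pass with $Nn^{o(1)}$ bits achieves approximate recovery.*

The streaming model contains decoders that beat $c_{\rm alg}$ on other designs. The decoder of [CGHL21] for the spatially coupled design reaches $c_{\rm inf}$ when $\theta<0.4$. It makes polylogarithmically many sweeps, each of which scores individuals against the tests explained so far, and such sweeps use $\tilde O(k)$ bits.

### 3.2 Bounded-Depth Circuits

**Theorem 3.3.**

- *(a) (Easy) If $c>c_{\rm alg}$, circuits of constant depth and polynomial size achieve approximate recovery.*
- *(b) (Hard) If $c<c_{\rm alg}$, there is $\gamma=\gamma(\theta,c)>0$ such that every circuit of depth $d=d_n\ge 1$ and size at most $\exp(n^{\gamma/d})$ fails with lists of size $Nn^{-\delta}$.*

In particular, polynomial-size circuits for weak recovery below $c_{\rm alg}$ need depth $\Omega(\ln n/\ln\ln n)$.

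### 3.3 Noisy Tests and Sparse Regression

Keep the same scaling of $k$ and $m$, and consider two further models.

- *Noisy group testing.* Use the Bernoulli design and flip each result independently with a fixed probability $\xi\in(0,1/2)$. Set $c^\star=1/\big(\ln2\,(\ln2-H(\xi))\big)$.
- *Sparse regression.* Let $X_i\sim\mathcal N(0,I_m)$ and $y=\sum_{i\in S}X_i+\mathcal N(0,\sigma^2I_m)$. Assume $\sigma\ge1/n$ and $\sigma^2/k\to\rho\in[0,\infty)$. Set $c^\star=2(1+\rho)$.

**Theorem 3.4.** *In both models, if $c>c^\star$, one pass with no memory achieves approximate recovery. If $c<c^\star$, no streaming decoder with $ps\le k(n/k)^{1-c/c^\star}n^{-\delta}$ achieves weak recovery.*

## 4 Background on Information Profiles

### 4.1 General Setting

A *sparse model* has i.i.d. columns whose law $\mu$ has full support on a finite set $\mathcal X$. The set $S$ is an independent uniform $k$-subset. The observation $y$ has a conditional density $f(y\mid X_S)$ that is symmetric in the $k$ columns. All of these may depend on $n$.

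Let $\mathbb P$ be the joint law. Let $\mathbb Q$ be the law under which $X$ and $y$ have the same marginals but are independent. For $|T|\le k$, define $f(y\mid X_T)$ by averaging over the missing $k-|T|$ columns, and set
$$L_T=\frac{f(y\mid X_T)}{f(y)}.$$

We will use three elementary facts.

- **(F1)** Given $S$, the pair $(X,y)$ has density $L_S$ with respect to $\mathbb Q$. For $T\subseteq S$, the pair $(X_T,y)$ has density $L_T$. Also, $\mathbb P(T\subseteq S)\le(k/n)^{|T|}$.
- **(F2)** For $O\subseteq T$, averaging $L_T$ over independent $\mu$-distributed columns in $T\setminus O$ gives $L_O$. In particular, $\mathbb E_{\mathbb Q}L_T=1$.
- **(F3)** $\sum_{T\subseteq[n]}(k/n)^{|T|}\le e^k$. In particular, $\binom na\le e^{k+a\Lambda}$.

**Definition 4.1.** Let $\bar\alpha\in(0,1]$, and let $\psi:[0,\bar\alpha]\to[0,\infty)$ be continuous and convex with $\psi(0)=0$. Given a sequence $\eta=o(1)$, call a set $T$ *typical* if $|T|\le\bar\alpha k$ and
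$$\big|\ln L_O-h\,\psi(|O|/k)\big|\le\eta h\qquad\text{for all }O\subseteq T.$$
Let $\mathcal E$ be the event that $\ln L_S\le k\Lambda^3$ and that all subsets of $S$ of size at most $\bar\alpha k$ are typical. The model has *profile* $\psi$ if $\mathbb P(\mathcal E)=1-o(1)$ for some such $\eta$.

In units of $h$, a set of $\alpha k$ infected individuals carries information $\psi(\alpha)$, and naming it costs $\alpha$. A free-energy barrier is a range in which $\psi(\alpha)<\alpha$.

**Theorem 4.2.** *Consider a sparse model with profile $\psi$. Fix $0<\beta<1-\psi'(0)$ and let $B=k(n/k)^\beta$.*

- *(a) Suppose that $\psi(\alpha_0)<\alpha_0$ for some $\alpha_0\le\bar\alpha$, where $\alpha_0>1/r$ or $\alpha_0=1$. Then every $r$-party protocol of cost at most $B$ fails with lists of size $B$.*
- *(b) Every circuit of depth $d\ge1$ and size $W$ with $\ln W\le k$ and $(\ln W)^{4d}\le(n/k)^\beta$ fails with lists of size $B$.*

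### 4.2 The Profile of Group Testing

**Proposition 4.3.** *Both designs have profile $\psi=c\,\phi$ on $[0,1]$.*

*Proof.* Condition on $S$. For $T\subseteq S$, let $Z_T$ count the tests that contain no member of $T$. Then $Z=Z_S$ is the number of negative tests.

In both designs, $\mathbb EZ_T=(2^{-|T|/k}+o(1))m$ uniformly in $T$. The $m$ indicators summed in $Z_T$ are independent in the Bernoulli design and negatively associated in the constant-column design. By Fact A.1,
$$\Pr\big(|Z_T-\mathbb EZ_T|>\Lambda^{-1/3}m\big)\le e^{-\Omega(k\Lambda^{1/3})}.$$
A union bound over $2^k$ sets shows that w.h.p. $Z_T=(2^{-|T|/k}+o(1))m$ for all $T\subseteq S$.

Let $p_T(z)=\Pr(Z=z\mid X_T)$. The law of a column is invariant under permutations of the tests. So, given $X_T$ and $Z$, the negative tests form a uniform $Z$-subset of the $Z_T$ tests missed by $T$. Therefore
$$L_T=\frac{p_T(Z)}{p_\emptyset(Z)}\cdot\binom mZ\Big/\binom{Z_T}{Z}.$$

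Since $Z$ takes at most $m+1$ values, $\Pr(p_T(Z)<e^{-k})\le(m+1)e^{-k}$. By another union bound, w.h.p. the first factor lies in $[e^{-k},e^k]$ for every $T$. Stirling's formula now gives, uniformly in $\alpha=|T|/k$,
$$\ln L_T=m\big(\ln2-2^{-\alpha}H(2^{\alpha-1})+o(1)\big)=h\big(c\,\phi(\alpha)+o(1)\big).$$
In particular, $\ln L_S=O(h)$. ∎

## 5 Proof Roadmap for Theorem 4.2(a): A Barrier for Protocols

We will associate with a protocol a growing set $F_t$ of exposed columns, such that the board says little about the other columns. One step can expose many infected individuals, but only within the writer's share. So the overlap $|S\cap F_t|$ cannot jump over the barrier. We show that it is also very unlikely to land inside it.

This section states two lemmas and deduces the theorem from them. The lemmas are proved in Section 6.

### 5.1 First Steps: Short Lists Miss a Partial Planting

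Fix $\alpha_0\le\bar\alpha$ with $\psi(\alpha_0)<\alpha_0$. Define
$$w_T=(k/n)^{|T|}L_T\quad\text{if $T$ is typical and }|T|\le\alpha_0k,$$
and $w_T=0$ otherwise. By (F2) and (F3),
$$\mathbb E_{\mathbb Q}\sum_Tw_T\le e^k. \tag{5.1}$$

The next lemma says that no short list captures much of this weight, even if the list is chosen after seeing all the data.

**Lemma 5.1.** *For every sufficiently small fixed $\varepsilon>0$,*
$$\mathbb E_{\mathbb Q}\ \max_{|K|\le B\Lambda}\ \sum_{T:\,|T\cap K|\ge\varepsilon k}w_T\le e^{-\Omega(h)}.$$

### 5.2 Dense Cells and Their Role

Let $A\subseteq\mathcal X^{V}$ be nonempty, and suppose that all its elements agree on $F\subseteq V$. Call $(A,F)$ *dense* if, for $X\sim\mu^V$,
$$\Pr(X_I=z\mid X\in A)\le2^{|I|}\mu^I(z)\qquad\text{for all }I\subseteq V\setminus F,\ z\in\mathcal X^I.$$
A *dense cell* is a product set $A_1\times\dots\times A_r$ with $A_j\subseteq\mathcal X^{V_j}$, together with a set $F\subseteq[n]$, such that each $(A_j,F\cap V_j)$ is dense.

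**Lemma 5.2.** *Fix $y$ and a deterministic protocol that writes exactly $C$ bits. There are successively finer partitions of $\mathcal X^n$ into dense cells, indexed by $t=0,\dots,C$, with the following properties. Write $F_t$ for the set attached to the time-$t$ cell that contains $X$.*

1. *The time-$t$ cell determines the first $t$ bits on the board, and $F_0=\emptyset$.*
2. *If party $j$ writes bit $t+1$, then $F_t\subseteq F_{t+1}\subseteq F_t\cup V_j$. Moreover, $F_{t+1}$ is determined by the time-$t$ cell and $X_{V_j}$.*
3. *If $X\sim\mu^n$, then $\Pr(|F_C|>5C)\le2^{-C}$.*

The two lemmas combine into a bound under the planted law.

**Proposition 5.3.** *Fix $t$ and $j$. Let $K\subseteq V_j\cup F_t$ have size at most $B\Lambda$ and be determined by $y$, the time-$t$ cell and $X_{V_j}$. For $\varepsilon$ as in Lemma 5.1,*
$$\mathbb P\big(\mathcal E,\ \ |S\cap(V_j\cup F_t)|\le\alpha_0k,\ \ |S\cap K|\ge\varepsilon k\big)\le e^{-\Omega(h)},$$
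*uniformly in the protocol, $t$, $j$ and $K$.*

*Proof.* Let $\mathcal H$ be the information consisting of $y$, the time-$t$ cell and $X_{V_j}$. Fix a value of $S$ and put $T=S\cap(V_j\cup F_t)$. Both $T$ and $X_T$ are determined by $\mathcal H$.

Under $\mathbb Q$, the shares are independent given $y$ and the cell. Each factor of the cell is dense, so the conditional law of $X_{S\setminus T}$ given $\mathcal H$ is at most $2^k\mu^{S\setminus T}$ pointwise. By (F2),
$$\mathbb E_{\mathbb Q}[L_S\mid\mathcal H]\le2^kL_T.$$

The event in the statement implies that $T$ is typical, $|T|\le\alpha_0k$ and $|T\cap K|\ge\varepsilon k$. For fixed $S$, these three conditions are determined by $\mathcal H$.

Now apply (F1) and average over $S$. For each value of $\mathcal H$, a given set $T$ arises from at most a $(k/n)^{|T|}$ fraction of the sets $S$. So the probability is at most
$$2^k\,\mathbb E_{\mathbb Q}\sum_{T:\,|T\cap K|\ge\varepsilon k}w_T,$$
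and Lemma 5.1 applies. ∎

### 5.3 Putting It Together

*Proof of Theorem 4.2(a).* Our bounds are uniform over deterministic protocols, so we may fix the random string. Pad the protocol to exactly $C=\lceil B\rceil$ bits. Take $\varepsilon$ small enough for Lemma 5.1. If $\alpha_0<1$, also require $\varepsilon<\alpha_0-1/r$.

By (F1) and Lemma 5.2,
$$\mathbb P(\mathcal E,\ |F_C|>5C)\le e^{k\Lambda^3}2^{-C}=o(1),$$
because $C=kn^{\Omega(1)}$. Hence w.h.p. the event $\mathcal E$ holds, $|F_C|\le5C\le B\Lambda$, and $|S\cap V_j|\le(1/r+o(1))k$ for all $j$. On these events,
$$|S\cap F_t|<\varepsilon k\quad\Longrightarrow\quad|S\cap(V_j\cup F_t)|\le\alpha_0k\ \text{ for all }j. \tag{5.2}$$

Define $K_{t,j}=F_{t+1}$ if party $j$ writes bit $t+1$ and $|F_{t+1}|\le B\Lambda$. Otherwise let $K_{t,j}=\emptyset$. By Lemma 5.2, these sets satisfy the hypotheses of Proposition 5.3.

Suppose that $|S\cap F_C|\ge\varepsilon k$, and take the first $t$ with $|S\cap F_{t+1}|\ge\varepsilon k$. By (5.2), the event of Proposition 5.3 occurs for $K_{t,j}$, where $j$ is the writer. There are at most $rC\le rn$ pairs $(t,j)$, so this has probability $o(1)$. Thus $|S\cap F_C|<\varepsilon k$ w.h.p.

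Finally, apply Proposition 5.3 with $t=C$ and $K=\hat S\cap V_j$, taking $K=\emptyset$ when $|\hat S|>B$. By (5.2), w.h.p. either $|\hat S|>B$ or $|\hat S\cap S|<r\varepsilon k$. Since $\varepsilon$ can be arbitrarily small, the proof is complete. ∎

## 6 Remaining Proofs from Section 5

### 6.1 Proof of Lemma 5.1

Let $u=\lceil\varepsilon k\rceil$. For $|U|=u$, put $a_U=\sum_{T\supseteq U}w_T$. For every $K$ of size at most $B\Lambda$, Cauchy–Schwarz gives
$$\sum_{T:\,|T\cap K|\ge u}w_T\le\sum_{U\subseteq K}a_U\le\binom{|K|}{u}^{1/2}\Big(\sum_{U\subseteq[n]}a_U^2\Big)^{1/2}. \tag{6.1}$$
The binomial coefficient is at most $(eB\Lambda/u)^u=e^{(\varepsilon\beta+o(1))h}$. The last sum does not depend on $K$, and it satisfies
$$\sum_Ua_U^2=\sum_{T,T'}\binom{|T\cap T'|}{u}w_Tw_{T'}\le2^k\sum_{|T\cap T'|\ge u}w_Tw_{T'}.$$

Fix $T,T'$ of size at most $\alpha_0k$, and let $O=T\cap T'$. Under $\mathbb Q$, given $(X_O,y)$, the variables $L_T$ and $L_{T'}$ are independent with mean $L_O$. If $T$ is typical, then $L_O\le\tau_O:=e^{h(\psi(|O|/k)+\eta)}$. Hence
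$$\mathbb E_{\mathbb Q}[w_Tw_{T'}]\le(k/n)^{|T|+|T'|}\,\mathbb E_{\mathbb Q}\big[L_O^2\mathbf 1\{L_O\le\tau_O\}\big]\le(k/n)^{|T|+|T'|}\tau_O.$$

Sum over $T\setminus O$, $T'\setminus O$ and $O$, using (F3) each time. One factor $(k/n)^{|O|}=e^{-h|O|/k}$ remains, so
$$\mathbb E_{\mathbb Q}\sum_Ua_U^2\le2^ke^{3k}\max_{\varepsilon\le\alpha\le\alpha_0}e^{h(\psi(\alpha)-\alpha+\eta)}.$$
By convexity, the maximum is attained at an endpoint. By (6.1) and Jensen's inequality, the expectation in the lemma is at most
$$\exp\Big(\frac h2\Big[\varepsilon\beta+\max\{\psi(\varepsilon)-\varepsilon,\ \psi(\alpha_0)-\alpha_0\}+o(1)\Big]\Big).$$
Since $\beta<1-\psi'(0)$ and $\psi(\alpha_0)<\alpha_0$, the bracket tends to a negative constant for every small $\varepsilon$. ∎

### 6.2 Proof of Lemma 5.2

We adapt the partition of [GPW17] to a non-uniform $\mu$. If the elements of $A\subseteq\mathcal X^V$ all equal $x_F$ on $F$, define
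$$\operatorname{def}(A,F)=\log_2\frac{\mu^F(x_F)}{\mu^V(A)}\ge0.$$

Start with the single cell $\mathcal X^n$ and $F_0=\emptyset$. At each step we refine only the writer's factor $(A,F)$, where $V$ is the writer's share.

First split $A$ into two parts according to the bit written. Then exhaust each part as follows. Let $A'$ be what remains of it. Choose an inclusion-maximal $I\subseteq V\setminus F$ for which some $z$ satisfies
$$\Pr(X_I=z\mid X\in A')\ge2^{|I|}\mu^I(z).$$
Such an $I$ exists because the empty set qualifies. Remove the piece $A''=A'\cap\{x_I=z\}$ and attach the set $F\cup I$ to it.

The pair $(A'',F\cup I)$ is dense, since a violating set could be added to $I$, contradicting maximality. This proves items 1 and 2.

For item 3, assign to the piece $A''$ the number $\pi=\mu^V(A')/\mu^V(A)$. The choice of $z$ gives
$$\operatorname{def}(A'',F\cup I)\le\operatorname{def}(A,F)+\log_2(1/\pi)-|I|.$$
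The sum of $\operatorname{def}$ over the parties starts at zero and is never negative. Therefore
$$|F_C|\le\sum_{t=1}^C\log_2(1/\pi_t),$$
where $\pi_t$ belongs to the piece entered at step $t$.

Within each of the two parts, all pieces with $\pi\le x$ lie in one remainder of relative mass at most $x$. So $\Pr(\pi_t\le x)\le2x$ conditionally on the previous cell. The conditional mean of $\pi_t^{-1/2}$ is thus at most
$$\int_0^\infty\min\{1,2v^{-2}\}\,dv=2^{3/2}.$$
It follows that $\mathbb E\,2^{|F_C|/2}\le2^{3C/2}$, and Markov's inequality gives item 3. ∎

## 7 Circuit Lower Bound: Proof of Theorem 4.2(b)

We insert the infected columns into a fresh design and view each gate as a polynomial in the indicators of insertion. We show that all these polynomials have small degree. A successful circuit must then also succeed on a small partial planting, which Lemma 5.1 forbids. As before, we fix the random string.

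### 7.1 Partial Plantings

Let $X'$ be a fresh design, independent of everything else. For $I\subseteq[n]$, let $X^I$ take its columns from $X$ on $I$ and from $X'$ elsewhere. Under $\mathbb P$, the triple $(S,X^S,y)$ has the same law as $(S,X,y)$. Given $T\subseteq S$, the pair $(X^T,y)$ has density $L_T$ with respect to $\mathbb Q$.

For a Boolean function $g$ of the input, define
$$\partial_Ag=\sum_{I\subseteq A}(-1)^{|A\setminus I|}g(X^I,y).$$
The numbers $(\partial_Ag)_{A\subseteq S}$ are the coefficients of the multilinear polynomial on $\{0,1\}^S$ that represents $I\mapsto g(X^I,y)$. Write $\deg_Sg$ for its degree.

**Lemma 7.1.** *Suppose that $g$ is computed by a circuit to which Fact A.2 applies with parameter $\lambda$. Then for every $a\ge1$,*
$$\sum_{A\subseteq[n],\,|A|=a}\mathbb Q(\partial_Ag\ne0)\le2(4\lambda)^a.$$

*Proof.* Fix $(X,X',y)$, identify subsets with vectors $z\in\{0,1\}^n$, and put $G(z)=g(X^z,y)$. Each input gate becomes a literal or a constant, so Fact A.2 applies to $G$.

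Under $\mathbb Q$, swapping $X_i$ and $X_i'$ on a uniformly random set $z$ preserves the law. It turns $\partial_Ag$ into $\sum_{I\subseteq A}(-1)^{|A\setminus I|}G(z\oplus I)$. This is an integer whose mean square over $z$ is $4^a\sum_{R\supseteq A}\hat G(R)^2$. Its probability of being nonzero is at most that mean square. Summing over $A$ gives at most
$$4^a\sum_R\frac{|R|^a}{a!}\hat G(R)^2\le4^a\int_0^\infty\frac{x^{a-1}}{(a-1)!}\,2e^{-x/\lambda}\,dx=2(4\lambda)^a.\qquad∎$$

### 7.2 All Gates Have Small Degree

Choose constants $\alpha_0\in(0,\bar\alpha]$ and $\kappa\in(0,1)$ with $\psi(\alpha_0)\le(1-\beta-\kappa)\alpha_0$. By convexity, $\psi(\alpha)\le(1-\beta-\kappa)\alpha$ for all $\alpha\le\alpha_0$. Fix $\varepsilon<\kappa\alpha_0/2$ small enough for Lemma 5.1. Put $u=\lceil\varepsilon k\rceil$ and $D=\lfloor\alpha_0k/2\rfloor$.

Let $J\subseteq[n]$ contain each index with probability $k/B$, independently of everything else. For every $U\subseteq[n]$ of size $u$, add to the circuit the AND gate
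$$g_U=\mathbf 1\{U\subseteq\hat S\ \text{ and }\ J\cap\hat S=\emptyset\}.$$
The condition on $J$ penalizes long output lists.

Let $\mathcal G$ consist of the input gates and, for every other gate, the partial ANDs or ORs of its first one, two, three, … wires. Given $J$, this family does not depend on $S$. By (F3),
$$|\mathcal G|\le2W\Big(W+\binom nu\Big)\le e^{(\varepsilon+o(1))h}.$$
Each member of $\mathcal G$ is computed in depth at most $d+1$ and size at most $W+1$. Since $W\ge n$, we have $(C_0\ln(W+1))^{d+1}\le(\ln W)^{4d}$ for large $n$. So Lemma 7.1 applies to every member with $\lambda=(n/k)^\beta$.

**Lemma 7.2.** $\mathbb P\big(\mathcal E,\ \deg_Sg>D\text{ for some }g\in\mathcal G\big)\le e^{-\Omega(h)}$.

*Proof.* Order $\mathcal G$ so that each member other than an input gate is an AND or OR of at most two earlier members, possibly negated. Input gates have degree at most one. The degree of an AND or OR of two functions is at most the sum of their degrees.

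Hence the first member of degree greater than $D$ has degree at most $2D$. It satisfies $\partial_Ag\ne0$ for some $A\subseteq S$ with $D<|A|\le2D$. On $\mathcal E$, this set $A$ is typical.

Given $J$, the quantity $\partial_Ag$ depends only on $(X_A,X',y)$. By (F1) and Lemma 7.1, the probability in question is at most
$$|\mathcal G|\sum_{D<a\le2D}(k/n)^a\,e^{h(\psi(a/k)+\eta)}\cdot2(4\lambda)^a\le e^{(\varepsilon-\kappa\alpha_0/2+o(1))h}.\qquad∎$$

### 7.3 Putting It Together

Let $\mathcal S$ be the event that $\mathcal E$ holds and that, on input $(X^S,y)$, we have $|\hat S|\le B$ and $|\hat S\cap S|\ge u$. Given $\mathcal S$, the set $J$ avoids $\hat S$ with probability at least $(1-k/B)^B\ge e^{-2k}$.

Suppose that $\mathcal S$ holds, that $J$ avoids $\hat S$, and that all members of $\mathcal G$ have degree at most $D$. Pick $U\subseteq\hat S\cap S$ of size $u$. Then $I\mapsto g_U(X^{U\cup I},y)$ is a nonzero polynomial of degree at most $D$ on the subsets of $S\setminus U$. It is nonzero at the support $I$ of any inclusion-minimal monomial, and $|I|\le D$.

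The set $T=U\cup I\subseteq S$ is therefore typical and has size at most $\alpha_0k$. On input $(X^T,y)$, the output meets $T$ in at least $u$ elements and avoids $J$.

By a union bound over $T$ and (F1), the probability that such a set exists is at most
$$\mathbb E_{\mathbb Q}\Big[(1-k/B)^{|\hat S|}\sum_{T:\,|T\cap\hat S|\ge u}w_T\Big].$$
The contribution of $|\hat S|\le B\Lambda$ is $e^{-\Omega(h)}$ by Lemma 5.1. The rest is at most $e^{-h}e^k$ by (5.1).

Together with Lemma 7.2, this gives $e^{-2k}\,\mathbb P(\mathcal S)\le e^{-\Omega(h)}$. Hence $\mathbb P(\mathcal S)=o(1)$ for every small $\varepsilon$, which proves Theorem 4.2(b). ∎

## 8 Upper Bounds and Proofs of the Main Theorems

### 8.1 Two Decoders

**Lemma 8.1 (Exhaustive search).** *Suppose that $\psi(\alpha)>\alpha$ for a fixed $\alpha\le\bar\alpha$. Then w.h.p. every typical set $T$ with $|T|\ge\alpha k$ satisfies $|T\setminus S|=o(k)$.*

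*Proof.* Put $b=\psi(\alpha)/\alpha>1$, $O=T\cap S$ and $a=|T\setminus S|$. By convexity, $\psi(|T|/k)-\psi(|O|/k)\ge ba/k$. So if $T$ is typical, then $L_O>0$ and $L_T\ge e^{ba\Lambda-2\eta h}L_O$.

By (F2), $\mathbb E[L_T\mid S,X_S,y]=L_O$. By Markov's inequality and (F3), the probability that such a $T$ exists for a given $a$ is at most
$$2^ke^{k+a\Lambda}\,e^{-ba\Lambda+2\eta h}.$$
The sum over $a\ge\varepsilon k$ is $o(1)$ for every fixed $\varepsilon>0$. ∎

Call an individual a *suspect* if it is in no negative test and its column weight is within $\Lambda^{2/3}$ of the mean column weight. This rule is a version of COMP and Separate Decoding.

**Lemma 8.2 (Screening).** *In both designs, w.h.p. all but $o(k)$ infected individuals are suspects, and at most $Nn^{o(1)}$ healthy individuals are suspects.*

*Proof.* The column weight has mean $(c\ln2+o(1))\Lambda$ and variance $O(\Lambda)$. So each infected individual is a suspect with probability $1-o(1)$.

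W.h.p. a fraction $1/2+o(1)$ of the tests is positive. Given such a $y$ and its own weight $w$, a healthy column avoids the negative tests with probability at most $(1/2+o(1))^w$. For the allowed weights, this is $(n/k)^{-c\ln^22+o(1)}$. Both claims follow from Markov's inequality. ∎

### 8.2 Proofs of Theorems 3.1–3.3

By Proposition 4.3, $N=k(n/k)^{1-\psi'(0)}$, and $\psi(1/r)-1/r$ has the sign of $c-c_r$. When $c<c_{\rm alg}$, we can therefore choose $\beta$ in Theorem 4.2 so that $B\ge Nn^{-\delta}$.

*Proof of Theorem 3.1.* For (a), party $j$ writes a largest typical subset $T_j$ of $V_j$. On $\mathcal E$ we have $|T_j|\ge|S\cap V_j|$, which is $(1/r+o(1))k$ w.h.p. Lemma 8.1, with $\alpha$ slightly below $1/r$, gives $|T_j\setminus S|=o(k)$. Hence $|T_j\triangle(S\cap V_j)|=o(k)$.

For (b), apply Theorem 4.2(a). Take $\alpha_0=1$ if $r=1$, and take $\alpha_0$ slightly above $1/r$ otherwise.

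For (c), the parties write the names and columns of their suspects, at $O(\ln^2n)$ bits each. They stop if a budget of $Nn^{o(1)}$ bits is exceeded, which has probability $o(1)$ by Lemma 8.2. The output is a largest typical set of suspects. W.h.p. its size is $(1-o(1))k$, and Lemma 8.1 applies with $\alpha$ slightly below one. ∎

*Proof of Theorem 3.2.* For (a), output each suspect on sight. Here $Nn^{o(1)}=o(k)$, so Lemma 8.2 suffices. For (c), store the suspects and finish as in Theorem 3.1(c).

For (b), fix $r$ with $c_r>c$ and split the stream into $r$ consecutive shares. The parties simulate the decoder by writing its state at the end of each share in each pass. Afterwards, each party writes the distinct names it has output, up to $Nn^{-\delta}$ of them. This reproduces $\hat S$ whenever $|\hat S|\le Nn^{-\delta}$. The cost is $O(Nn^{-\delta}\ln n)$, so Theorem 3.1(b) applies with $\delta/2$. ∎

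*Proof of Theorem 3.3.* For (a), output the suspects. Being in no negative test is a depth-two condition, and the weight condition is covered by Fact A.3.

For (b), let $\beta_0=(1-c\ln^22)/2$ and fix $0<\gamma<\min\{\theta,(1-\theta)\beta_0/4\}$. Then Theorem 4.2(b) applies for every $\beta\in[\beta_0,2\beta_0)$. ∎

### 8.3 Proof of Theorem 3.4

**Profile for noisy tests.** For $T\subseteq S$, the variable $\ln L_T$ is a sum of $m$ independent terms in $[\ln2\xi,\ln2]$. With $\alpha=|T|/k$, each term has mean
$$\phi_\xi(\alpha)=\ln2-(1-2^{-\alpha})H(\xi)-2^{-\alpha}H\big(\xi+(1-2\xi)2^{\alpha-1}\big).$$
To see that $\phi_\xi$ is convex, fix $S=[k]$. Then $m\phi_\xi(t/k)$ is the mutual information $I(X_{[t]};y)$. Its increments $I(X_{t+1};y,X_{[t]})$ are nondecreasing in $t$ by symmetry. Since this holds for every $k$, convexity follows by continuity.

Hoeffding's inequality and a union bound over $2^k$ sets give the profile $\psi=c\,\phi_\xi$ on $[0,1]$. Differentiating gives $\psi'(0)=c/c^\star$.

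**Profile for regression.** Put $v=k+\sigma^2$. For $T\subseteq S$ of size $t$,
$$\ln L_T=\frac m2\ln\frac v{v-t}+\frac{\|y\|^2}{2v}-\frac{\|y-\sum_{i\in T}X_i\|^2}{2(v-t)}.$$
Each of the last two fractions is half of a $\chi^2_m$ variable. It is within $\Lambda^{-1/3}m$ of $m/2$ except with probability $e^{-\Omega(k\Lambda^{1/3})}$. A union bound gives $\ln L_S=O(k\Lambda^2)$ and the profile
$$\psi(\alpha)=\frac c2\ln\frac{1+\rho}{1+\rho-\alpha}\qquad\text{on }[0,1/2].$$
Again $\psi'(0)=c/c^\star$.

Theorem 4.2 assumes a finite alphabet but places no bound on its size. Fix $n$ and a deterministic protocol with measurable messages. Quantize the columns by refining finite partitions that generate the Borel sets. The finitely many message functions can be approximated in $\mathbb Q$-probability by functions of $y$ and the quantized columns. The quantized likelihood ratios converge to the positive variables $L_T$ by martingale convergence. Both statements also hold under $\mathbb P$, by (F1). So a fine enough quantization preserves the profile and changes the success probability by $o(1)$.

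**Lower bound.** If $c<c^\star$, choose a small $\alpha_0$ with $\psi(\alpha_0)<\alpha_0$, and then $r>1/\alpha_0$. Apply Theorem 4.2(a) to the simulation from the proof of Theorem 3.2(b).

**Upper bound.** If $c>c^\star$, fix $1<b<c/c^\star$ and output $i$ when $\ln L_{\{i\}}\ge b\Lambda$, as in [SC18]. By (F2) and Markov's inequality, the expected number of false positives is at most $n(k/n)^b=o(k)$.

For infected $i$, the variable $\ln L_{\{i\}}$ is a sum of $m$ independent terms, each of variance $O(1/k)$. For noisy tests, a term is $O(1)$ with probability $q$ and $O(1/k)$ otherwise. For regression, its variance is $1/v$. The sum has mean $(c/c^\star+o(1))\Lambda$ and variance $O(\Lambda)$. By Chebyshev's inequality, $i$ is output with probability $1-o(1)$. ∎

## A Tool Box

**Fact A.1** ([DR98]). *The coordinates of a uniform binary vector of fixed weight are negatively associated. Negative association is preserved by independent unions, and by applying functions that are all increasing, or all decreasing, to disjoint sets of variables. If $Z$ is a sum of $m$ independent or negatively associated variables in $[0,1]$, then $\Pr(|Z-\mathbb EZ|\ge x)\le2e^{-2x^2/m}$.*

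**Fact A.2** ([Tal17]). *There is an absolute constant $C_0$ with the following property. Let $G:\{0,1\}^n\to\{0,1\}$ be computed by an unbounded fan-in circuit of depth at most $d$ and size at most $W$, where $d\ge1$ and $W\ge2$. Let $\lambda\ge(C_0\ln W)^d$. Then the Fourier coefficients of $G$ under the uniform measure satisfy $\sum_{|R|\ge x}\hat G(R)^2\le2e^{-x/\lambda}$ for all $x\ge0$.*

**Fact A.3** ([FKPS85]). *For $t\le(\ln m)^{O(1)}$, the function $\mathbf 1\{z_1+\dots+z_m\ge t\}$ on $\{0,1\}^m$ has circuits of constant depth and polynomial size.*
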